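# EXPLORING RESTLESS ARMS WITHOUT LOOKING AT THEM: AN ACTIVE-TIME APPROACH TO WHITTLE INDEX LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned Whittle index can be trusted only where data have been collected. On a large state space, collecting the right data can take time exponential in the horizon $H=1/(1-\gamma)$, even for an indexable arm. We prove that the active-time condition, a standard sufficient condition for indexability, removes this barrier. We give a single distribution over action sequences that depends only on $H$. On every arm satisfying the condition, if some feedback policy reaches a set of states with probability $\delta$, then these sequences reach it with probability at least $(\delta/H)^{O(\log^2H)}$. The bound does not depend on the number of states, the costs, or the slack in the condition. We also prove that an exponent of order $\log H/\log\log H$ is necessary, so the cost of state-blind exploration is quasi-polynomial. Consequently, one fixed data-collection procedure suffices to identify the Whittle index of a new environment and to certify an index network, with no coverage assumption.

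## 1 INTRODUCTION

The Whittle index (Whittle, 1988) reduces a restless multi-armed bandit (RMAB) to separate problems for its arms. When the model is unknown, the index can be learned (Avrachenkov & Borkar, 2022; Nakhleh et al., 2022; Xiong & Li, 2023). Anonymous (2027) extends this idea to changing environments. One network is trained by a Whittle actor-critic (WAC) method for a whole family of environments, and each new environment is identified from observed transitions. That paper proves that the tabular WAC objective has no spurious local minimum under the *active-time condition*, which says that activating one more state always increases the expected number of activations.

Both halves of this pipeline, however, presuppose informative data. Training starts from the uniform distribution on states, whose weight on any given state vanishes as the state space grows. Identification presupposes that the observed transitions distinguish environments with different indices. Other guarantees for index learning likewise depend on the number of states (Akbarzadeh & Mahajan, 2022) or place conditions on the sampling process (Xiong & Li, 2023).

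This leads to the following question: *can informative data be collected from an arm before anything is known about it?*

For general Markov decision processes the answer is no (Kearns et al., 2002), which is why policy optimization assumes an exploratory restart distribution (Kakade & Langford, 2002). The mere existence of such a distribution, called coverability, helps optimistic value-based algorithms (Xie et al., 2023; Mhammedi et al., 2024). It is not enough for policy-based learning (Krishnamurthy et al., 2025). Analyses of random exploration give bounds in terms of the number of states or of quantities that measure how well random actions already do (Liu & Brunskill, 2018; Dann et al., 2022; Laidlaw et al., 2023).

We show that the answer is yes under the active-time condition. The condition comes from the theory of conservation laws (Bertsimas & Niño-Mora, 1996; Niño-Mora, 2001; Zhou & Lin, 2024), where it is used to prove indexability. We find that it also prevents an arm from hiding states behind a long sequence of correct actions. Our explorer flips a biased coin and occasionally redraws the bias. It reaches everything that any feedback policy reaches, at a quasi-polynomial cost (Theorem 4.1). To our knowledge, the only previous bound for this class that is free of the number of states is the exponential one obtained by guessing every action.

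This gives guarantees for environment identification and for WAC that hold on state spaces of any size (Theorem 4.2 and Corollary 4.3). Three further results mark the limits. No state-blind explorer has polynomial cost (Theorem 5.1). A polynomially good restart distribution nevertheless exists when the slack in the condition is at least inverse polynomial (Theorem 5.2). Under indexability alone, every learner needs exponentially many transitions (Proposition 5.3).

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries on the Whittle index and active time

An arm has a finite state space $\mathcal S$, transition matrices $P_0,P_1$, costs $c(s,a)\in[0,1]$, and an initial distribution $\mu$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

We interpret discounting as termination: after each step, the *episode* ends with probability $1-\gamma$. All functions are zero after termination. A *policy* may be randomized and history-dependent. In particular, the actions that an arm receives inside any RMAB controller form a policy. Let $\rho^\pi_\mu(s)$ be the expected number of visits to $s$, and let $\nu^\pi=\rho^\pi_\mu/H$ be the law of the last state of the episode.

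For a stationary policy $\pi:\mathcal S\to[0,1]$, write $L_\pi=I-\gamma P_\pi$. This includes $L_0$, $L_1$, and $L_p=(1-p)L_0+pL_1$ for a constant $p$. The active time and the activation advantage are

$$T^\pi=L_\pi^{-1}\pi,\qquad w^\pi=1+\gamma(P_1-P_0)T^\pi .$$

**Assumption 2.1 (Active time).** $w^\pi(s)>0$ for every deterministic stationary $\pi$ and every state $s$.

We call the smallest of these numbers the *margin* $\kappa\in(0,1]$. Anonymous (2027, Appendix H) shows that this formulation is equivalent to the one in Section 1. That paper verifies it for two-state arms, homogeneous birth–death arms, and stochastic-reset arms with arbitrary passive dynamics.

Let $V^*_\lambda$ and $Q^*_\lambda$ be the optimal value functions for the cost $c(s,a)+\lambda a$, and put $\Delta_\lambda(s)=Q^*_\lambda(s,1)-Q^*_\lambda(s,0)$. This function of $\lambda$ is continuous and piecewise linear, with slope $w^\pi(s)$ wherever $\pi$ is optimal. Under Assumption 2.1 it therefore has a unique zero, the Whittle index $\phi^*(s)$, and

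$$|\Delta_\lambda(s)|\ge\kappa\,|\lambda-\phi^*(s)|.\tag{1}$$

### 2.2 Formulation of the state-blind exploration problem

A *state-blind explorer* is a distribution over finite action sequences. It starts the arm from $\mu$, applies a sampled sequence, and returns the final state. It uses no model, function class, or reset to an intermediate state.

We seek one explorer whose output law gives substantial weight to every set that some policy visits with substantial probability. It must do so for all arms satisfying Assumption 2.1, so that it need not change when the environment does.

## 3 THE COIN EXPLORER

A fair coin is not enough. Consider a birth–death arm that moves up with probability $1/4$ when passive and down with probability $1$ when active. The passive policy reaches height $\Theta(H)$ with constant probability, while a fair coin does so with probability $e^{-\Omega(H)}$. We therefore randomize the bias.

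**Definition 3.1 (Coin explorer).** Let $G=\lceil H\rceil+2$ and $\mathcal P=\{0,1/G,\dots,1\}$. Repeat the following steps.

1. With probability $1/2$, stop and return the current state.
2. Draw $p$ uniformly from $\mathcal P$, and draw $n\ge0$ with probability $(1-\gamma)\gamma^n$.
3. For $n$ steps, activate the arm independently with probability $p$.

The explorer is not subject to termination, and its expected number of steps is $H-1$. Its output law is

$$\bar\nu=\mu\sum_{j\ge0}2^{-j-1}\mathcal O^j,\qquad \mathcal O=\frac1{H|\mathcal P|}\sum_{p\in\mathcal P}L_p^{-1}.\tag{2}$$

## 4 THEORETICAL GUARANTEES FOR THE COIN EXPLORER

**Theorem 4.1 (Universal exploration).** *There is an absolute constant $C\ge1$ such that the following holds with $\alpha=C\log_2^2H$. Suppose an arm satisfies Assumption 2.1. If an episode under some policy visits $E\subseteq\mathcal S$ with probability $\delta$, then*

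$$\bar\nu(E)\ge(\delta/H)^{\alpha}.$$

*Consequently, for every policy $\pi$ and every $f:\mathcal S\to[0,1]$,*

$$\nu^\pi(f)\le H\,\bar\nu(f)^{1/\alpha}.\tag{3}$$

The proof has two parts. Appendix A considers a set that a few coin phases are unlikely to reach. It shows that a policy entering this set cannot go on using both actions there for much longer than it took to arrive. Appendix B applies this fact at every time scale, and concludes that a trajectory can enter only polylogarithmically many nested sets of this kind.

We next turn to identification. Let $\mathcal Z$ be a known finite family of environments on a common state space, each with margin at least $\kappa$. In the unknown environment $z$, run the explorer $n$ times. At each returned state, take a uniformly random action and record the next state and a Bernoulli cost with mean $c_z(s,a)$. Let $\hat z$ maximize the conditional likelihood of these $n$ observations.

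**Theorem 4.2 (Identifying the index).** *Let $\epsilon,\eta\in(0,1)$ and $n\ge(H/\kappa\epsilon)^{28\alpha}\ln(|\mathcal Z|/\eta)$. With probability at least $1-\eta$, simultaneously for all policies $\pi$ in environment $z$,*

$$\mathbb E_{s\sim\nu^\pi}\,|\phi^*(s,\hat z)-\phi^*(s,z)|\le\epsilon .$$

The sample size is linear in the number of bits of the environment parameter and independent of $|\mathcal S|$. The parameter itself need not be identifiable.

The explorer also supplies an initial distribution for WAC. Fix $M>\max_s|\phi^*(s)|$. For $\phi:\mathcal S\to[-M,M]$, let $\pi^\phi_\lambda$ activate $s$ exactly when $\phi(s)>\lambda$, and let $V^\phi_\lambda,Q^\phi_\lambda$ be its value functions. The objective of Nakhleh et al. (2022) and Anonymous (2027) is

$$g_\mu(\phi)=\int_{-M}^M V^\phi_\lambda(\mu)\,d\lambda .$$

The normalized gain from changing a single action is

$$r_\lambda(s)=\frac{V^\phi_\lambda(s)-\min_aQ^\phi_\lambda(s,a)}{H(1+M)}\in[0,1].$$

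**Corollary 4.3 (Training and certification).** *Under Assumption 2.1, the following hold for every $\phi$.*

1. *Suppose $g_{\bar\nu}(\phi)-g_{\bar\nu}(\phi^*)\le\xi$. Under any policy, an episode visits a state with $|\phi-\phi^*|>\epsilon$ with probability at most $H(2\xi/\kappa\epsilon^2)^{1/\alpha}$.*
2. *Let $\bar r$ be the mean of $r_\lambda(s)$ for $s\sim\bar\nu$ and uniform $\lambda\in[-M,M]$. Then $g_\mu(\phi)-g_\mu(\phi^*)\le2M(1+M)H^3\,\bar r^{1/\alpha}$.*

The second statement turns local optimality into global optimality, with no dependence on the number of states or the architecture of $\phi$. In a simulator with resets, $\bar r$ can be estimated by rollouts of $\phi$ itself. Both results are proved in Appendix C.

## 5 LIMITS OF EXPLORATION

The exponent in Theorem 4.1 cannot be replaced by a constant.

**Theorem 5.1 (Quasi-polynomial cost is necessary).** *There is an absolute constant $c>0$ such that, for infinitely many $H$ and every integer $r\ge1$, some arm with margin at least $1/H$ has a state with both of the following properties.*

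1. *Some policy visits it in an episode with probability at least $(c/\log_2H)^r$.*
2. *No fixed action sequence, of any length, reaches it with probability above $H^{-r/4}$.*

Letting $r\to\infty$ shows that every state-blind explorer needs $\alpha=\Omega(\log H/\log\log H)$. The proof is in Appendix D. The next result shows that a much better distribution exists if it may depend on the arm.

**Theorem 5.2 (Coverability).** *An arm with margin $\kappa$ has a distribution $\nu$ such that $\nu^\pi\le\nu/\kappa$ for every policy $\pi$.*

Finally, indexability cannot replace Assumption 2.1, even for adaptive learners.

**Proposition 5.3.** *For every integer $H\ge2$, there is a family of $2^H$ indexable environments with the following property. Any learner that observes at most $2^{H-2}$ transitions, from states of its choice, misestimates the index of the initial state by at least $1/4$ with probability at least $1/4$ in some environment.*

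These two results are proved in Appendices A and E.

## 6 CONCLUSION

The active-time condition makes exploration possible without feedback. One explorer works for all arms satisfying it, and the best exponent lies between orders $\log H/\log\log H$ and $\log^2H$. We have not closed this gap or optimized the constants. The results concern a single arm that can be restarted from $\mu$ and receives the actions requested. They do not address scheduling exploration under a shared budget or the convergence of gradient training.

## A CONSEQUENCES OF THE ACTIVE-TIME CONDITION

Assumption 2.1 holds throughout Appendices A–C. Inequalities between functions or matrices are entrywise.

### A.1 A factorization and a maximum principle

The first lemma is a bandit form of the theorem of Morris & Lawrence (1989) that relates $n$-step vectors in linear complementarity to hidden Minkowski matrices. We include a direct proof.

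**Lemma A.1.** *Let $\kappa_s=\min_\pi w^\pi(s)$, over deterministic stationary $\pi$. There are nonnegative matrices $A,B$, whose rows $s$ both sum to $1-\kappa_s$, such that*

$$(I-A)L_0=(I-B)L_1 .$$

*Proof.* Fix $s$ and a minimizing policy $\pi$. Let $J$ be row $s$ of $\gamma(P_1-P_0)L_\pi^{-1}$. For any deterministic stationary $\pi'$, we have $L_\pi(T^{\pi'}-T^\pi)=(\pi'-\pi)w^{\pi'}$. Hence

$$0\le w^{\pi'}(s)-w^\pi(s)=\sum_xJ(x)\,(\pi'(x)-\pi(x))\,w^{\pi'}(x).$$

Changing one action at a time shows that $J\ge0$ on the passive states of $\pi$ and $J\le0$ on its active states.

Take $J^+$ and $J^-$ as row $s$ of $A$ and $B$. Row $s$ of $L_0-L_1$ equals $JL_\pi=J^+L_0-J^-L_1$, which is the factorization. Finally, $J\mathbf 1=0$ and $\kappa_s=1+J\pi=1-J^-\mathbf 1$. ∎

*Proof of Theorem 5.2.* Put

$$\Gamma=L_0^{-1}(I-A)^{-1}=L_1^{-1}(I-B)^{-1}\ge0 .$$

Then $L_a\Gamma\ge I$ for both actions. Thus $h=\Gamma(\cdot,x)$ satisfies $h\ge\mathbf 1_x+\gamma P_ah$ for both $a$, so $\rho^\pi_s(x)\le\Gamma(s,x)$ for every policy. Since $\Gamma\mathbf 1\le H/\kappa$, we may take $\nu$ proportional to $\mu\Gamma$. ∎

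**Lemma A.2 (Maximum principle).** *Let $b,b'\ge0$. Suppose $L_0F\ge-b$ everywhere, and at each state either $L_0F=-b$ or $L_1F\le b'$. Then $L_1F\le b'$ everywhere. The same holds with the actions exchanged.*

*Proof.* Let $L_1F$ attain its maximum $\theta$ at $s$. If $\theta>b'$, then $L_0F(s)=-b$, and

$$0<\kappa_s\theta\le(I-B)L_1F(s)=(I-A)L_0F(s)\le-\kappa_sb,$$

a contradiction. The other statement is symmetric. ∎

### A.2 Comparing a policy with a coin

Fix $U\subseteq\mathcal S$. Consider the policy that uses action $a$ on $U$ and action $1-a$ elsewhere. Let $\Theta_a(s)$ be its expected number of uses of $a$, starting from $s$. Thus $\Theta_1=T^{\mathbf 1_U}$ and $\Theta_0=H-T^{1-\mathbf 1_U}$.

The identities $L_0T^\pi=\pi w^\pi$ and $L_1T^\pi=1-(1-\pi)w^\pi$ give

$$L_a\Theta_a\le1\ \text{ with equality on }U,\qquad L_{1-a}\Theta_a\ge0\ \text{ with equality off }U.\tag{4}$$

On $U$ we therefore have $\Theta_a\ge\mathbf 1\{a'=a\}+\gamma P_{a'}\Theta_a$ for both actions $a'$. Hence, under every policy,

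$$\mathbb E_s[\text{number of uses of }a\text{ before leaving }U]\le\Theta_a(s).\tag{5}$$

Also, $0\le\Theta_a\le H$ and (4) give $L_{1-a}\Theta_a\le H\mathbf 1_U$. Therefore

$$\Theta_a\le HL_{1-a}^{-1}\mathbf 1_U.\tag{6}$$

The next lemma is the main step.

**Lemma A.3.** *Let $p_1=p\in(0,1)$, $p_0=1-p$, and $\Psi=\min_a\Theta_a/p_a$. For every policy and stopping time $\sigma$,*

$$\mathbb E_s\Psi(s_\sigma)\le\mathbb E_s\sum_{t<\sigma}\frac1{p_{a_t}}+H\Big(L_p^{-1}\sum_aL_a^{-1}L_{1-a}^{-1}\mathbf 1_U\Big)(s).$$

*Proof.* Let $F$ be the value of the controlled stopping problem with terminal reward $\Psi$ and step costs $1/p_a$:

$$F=\max\{\Psi,\ \gamma P_0F-1/p_0,\ \gamma P_1F-1/p_1\}.$$

It suffices to bound $F(s)$ by the last term in the lemma. We first show that

$$p_aL_aF\le1+\gamma P_a\Theta_a\qquad(a=0,1).\tag{7}$$

By symmetry, take $a=1$. Define a second stopping value by

$$\tilde F=\max\{F,\ \Theta_1/p_1,\ \gamma P_0\tilde F-1/p_0\}.$$

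The right side is a monotone contraction in $\tilde F$. By (4), $F+\Theta_1/p_1$ is a supersolution, so $\tilde F\le F+\Theta_1/p_1$.

We have $L_0\tilde F\ge-1/p_0$. At a state where this inequality is strict, there are two cases.

- If $\tilde F=\Theta_1/p_1$ there, then $L_1\tilde F\le L_1\Theta_1/p_1\le1/p_1$.
- Otherwise $\tilde F=F>\Theta_1/p_1\ge\Psi$ there. Also $F>\gamma P_0\tilde F-1/p_0\ge\gamma P_0F-1/p_0$. Hence $F=\gamma P_1F-1/p_1$ at this state, and $L_1\tilde F\le L_1F<0$.

Lemma A.2 gives $L_1\tilde F\le1/p_1$ everywhere. Thus

$$F\le\tilde F\le1/p_1+\gamma P_1(F+\Theta_1/p_1),$$

which is (7).

Now consider $L_pF=p_0L_0F+p_1L_1F$. Where continuing with action $a$ is optimal, $p_aL_aF=-1$. This cancels the constant in (7) for the other action. Where stopping is optimal, $L_pF\le\Psi\le\Theta_0+\Theta_1$. In either case,

$$L_pF\le\sum_a(I+\gamma P_a)\Theta_a\le\sum_aL_a^{-1}\Theta_a .$$

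Apply $L_p^{-1}\ge0$ and (6). ∎

## B PROOF OF THEOREM 4.1

Fix $E$, a policy, and at first a deterministic initial state $s_0$. Let $\mathcal F_t$ contain the history through $s_t$, but not $a_t$.

Let $u(s)$ be the probability that the explorer started at $s$ returns a state in $E$, plus a constant $\varepsilon>0$. We will let $\varepsilon\to0$. By (2), $\mathcal Ou\le2u$. With $K=2H|\mathcal P|$, we obtain

$$u\ge\tfrac12\ \text{ on }E,\qquad L_p^{-1}u\le Ku\quad(p\in\mathcal P).\tag{8}$$

Put $Q=2HK^3$. The *level* of a state $s$ is $\lfloor\log_Qu(s)\rfloor$, and $\ell_t$ is the level of $s_t$. We will show that the level cannot rise far.

### B.1 Marks at one time scale

Fix an integer $D\ge2$. We maintain a collection of open *marks*, each named by its opening time $b$. A mark is first in its *window* and may later enter its *tail*. At each time $t$ of the episode, perform these operations in order.

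1. A mark $b$ in its window enters its tail if $t\ge b+D$ and both actions occur among $a_b,\dots,a_{t-1}$.
2. A mark $b$ closes if it is in its window and $\ell_t\le\ell_b$, or if it is in its tail and $\ell_t\le\ell_b+1$.
3. If no open mark is in its window, open a mark at $t$.

The status of a mark at time $t$ means its status after these operations. All marks close at termination. We use two properties of this construction.

- The windows partition the times of the episode.
- Marks are nested. If $b<b'$ and $b$ is open at time $b'$, then $b$ is in its tail, so $\ell_{b'}\ge\ell_b+2$. Hence $b$ stays open for as long as $b'$ does.

Give time $t$ the weights $\omega_a(t)=\mathbf 1\{a_t=a\}+1/H$, for $a=0,1$.

**Lemma B.1.** *Each tail can be assigned a type in $\{0,1\}$, known when the tail begins, so that for every mark $b$ and each $a$,*

$$\mathbb E\Big[\mathbf 1\{\text{type }a\}\sum_{t\in\mathrm{tail}(b)}\omega_a(t)\,\Big|\,\mathcal F_b\Big]\le9W_a,\qquad W_a:=\mathbb E\Big[\sum_{t\in\mathrm{window}(b)}\omega_a(t)\,\Big|\,\mathcal F_b\Big].$$

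*Proof.* Condition on $\mathcal F_b$ and let $W=W_0+W_1$. Then $W\ge1$ and $W_a/W\ge1/(H+2)$. The point $p\in\mathcal P$ nearest to $W_1/W$ therefore satisfies

$$\frac{W_a}{2W}\le p_a\le\frac{3W_a}{2W}\qquad(a=0,1).$$

Let $U$ be the set of states of level at least $\ell_b+2$, so that $\mathbf 1_U\le u/(Qu(s_b))$. Write the window as $[b,\sigma)$. By (8), the last term in Lemma A.3 is at most $2HK^3/Q=1$ at $s_b$. Hence

$$\mathbb E\Psi(s_\sigma)\le\sum_a\frac{W_a}{p_a}+1\le5W.$$

Let the type be an action that minimizes $\Theta_a(s_\sigma)/p_a$. The trajectory stays in $U$ during the tail. By (5), the term $\mathbf 1\{a_t=a\}$ in the weight contributes at most

$$p_a\,\mathbb E\Psi(s_\sigma)\le7.5\,W_a .$$

The expected remaining length of an episode is $H$. The term $1/H$ thus contributes at most the probability that the tail is nonempty. This probability is at most $W_a$, because a nonempty tail requires a use of $a$ in the window. ∎

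Let $N_a(t)$ be the number of marks that are in a tail of type $a$ at time $t$. The next proof follows the moment argument of Khas'minskii (1959).

**Lemma B.2.** *For every $x\ge0$, $\ \Pr[\max_tN_a(t)\ge x]\le4H^2(18/19)^x$.*

*Proof.* Put $M_j=\mathbb E\sum_t\omega_a(t)\binom{N_a(t)}j$. Then $M_0\le H+1\le2H$.

If $b_1<\dots<b_N$ are the marks counted by $N_a(t)$, nesting gives $N_a(b_i)=i-1$. Hence, for $j\ge1$,

$$\binom{N_a(t)}j=\sum_{i=1}^N\binom{N_a(b_i)}{j-1}.$$

Nesting also gives $N_a(t)=N_a(b)$ throughout the window of $b$. The number $N_a(b)$ is $\mathcal F_b$-measurable, so Lemma B.1 yields

$$
\begin{aligned}
M_j&=\mathbb E\sum_b\binom{N_a(b)}{j-1}\mathbf 1\{b\text{ has type }a\}\sum_{t\in\mathrm{tail}(b)}\omega_a(t)\\
&\le9\,\mathbb E\sum_b\binom{N_a(b)}{j-1}\sum_{t\in\mathrm{window}(b)}\omega_a(t)=9M_{j-1}.
\end{aligned}
$$

Therefore

$$\mathbb E\sum_t\omega_a(t)(19/18)^{N_a(t)}=\sum_j18^{-j}M_j\le4H.$$

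Use $\omega_a\ge1/H$ and Markov's inequality. ∎

### B.2 Runs of a single action

Call a pair $t<t'$ of times in the episode a *pure interval* if $a_t=\dots=a_{t'-1}$. Its *ratio* is $u(s_{t'})/u(s_t)$. A *family* is a sequence of pure intervals with $t_1<t_1'\le t_2<t_2'\le\cdots$.

**Lemma B.3.** *With probability at least $1-\delta/4$, for every $j$, every family of $j$ pure intervals has product of ratios at most $8Q^j/\delta$.*

*Proof.* Let $S_j$ be the sum of these products over all families of size $j$, with $S_0=1$. Given $\mathcal F_t$, the expected sum of the ratios of intervals starting at $t$ is at most

$$\sum_a\frac{L_a^{-1}u(s_t)}{u(s_t)}\le2K.$$

After any interval, the expected number of available starting times is $H$. Thus $\mathbb ES_j\le(2HK)^j$. Since $Q\ge4HK$, we have $\mathbb E\sum_jQ^{-j}S_j\le2$. Apply Markov's inequality. ∎

### B.3 Completing the proof

Suppose the episode visits $E$ with probability $\delta>0$. Let $k=\lceil\log_2H\rceil$ and $x=19\ln(32kH^2/\delta)$. Run the marking procedure separately for $D=2,4,\dots,2^k$. Each of the following events fails with probability at most $\delta/4$:

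- $N_a(t)\le x$ for both types, all times, and all $k$ scales;
- the conclusion of Lemma B.3 holds;
- every time in the episode is at most $H\ln(4/\delta)$.

So there is a trajectory that visits $E$ at some time $m$ and satisfies all three events. We fix this trajectory. The rest of the argument is deterministic.

Call $\tau\le m$ a *ladder time* if $\ell_t>\ell_\tau$ for all $\tau<t\le m$. In particular, $m$ is a ladder time. The first ladder time has level at most $\ell_0$. For a ladder time $\tau<m$, the next one, $\tau^+$, is the last minimizer of the level on $[\tau+1,m]$. Hence $\ell_{\tau^+}\le\ell_{\tau+1}$.

Group the ladder times below $m$ by the maximal run of equal actions containing them, and let $j$ be the number of groups. To each group associate the pure interval from its first time to one step after its last. These intervals form a family. Passing to a state of equal or lower level multiplies $u$ by at most $Q$, so

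$$\tfrac12\le u(s_m)\le u(s_0)\,Q^{j+1}\cdot\frac{8Q^j}{\delta}.\tag{9}$$

It remains to bound $j$. Call the last ladder time in each group *final*. At most $\ln(4/\delta)$ final times have $\tau^+-\tau\ge2^k$. Every other final time has $\tau^+-\tau\in[D/2,D)$ for one of the $k$ scales. Fix such a scale, and consider only the final times belonging to it.

*The mark $b$ whose window contains such a time $\tau$ is still open at $m$.* Since $b$ is open at $\tau$, it is itself a ladder time. So it cannot close in its window by time $m$. To rule out closing in its tail, consider two cases.

- If $b<\tau$, every $t\in(\tau,m]$ has $\ell_t\ge\ell_\tau+1\ge\ell_b+2$.
- If $b=\tau$, the tail starts no earlier than $\tau+D>\tau^+$, and every $t\in(\tau^+,m]$ has $\ell_t\ge\ell_b+2$.

*Each window contains at most two such times.* If the window has length at most $D$, this holds because the times are at least $D/2$ apart. If it is longer, all its actions except possibly the last are equal. It then meets at most two runs, each containing at most one final time.

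At most $2x+1$ marks are open at time $m$ at each scale. Therefore

$$j\le2k(2x+1)+\ln(4/\delta)=O\big(\log H\cdot\log(H/\delta)\big).$$

Since $\log Q=O(\log H)$, (9) gives $u(s_0)\ge(\delta/H)^{C\log_2^2H}$ for an absolute constant $C$. Let $\varepsilon\to0$.

For general $\mu$, apply this bound conditionally on $s_0$ and use the convexity of $y\mapsto y^\alpha$. Finally, $\nu^\pi(E)$ is at most the probability of visiting $E$. By Jensen's inequality,

$$\nu^\pi(f)=\int_0^1\nu^\pi(f>y)\,dy\le H\int_0^1\bar\nu(f>y)^{1/\alpha}dy\le H\bar\nu(f)^{1/\alpha}.\qquad∎$$

## C PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

*Proof of Theorem 4.2.* For $z'\in\mathcal Z$, let $e_{z'}(s)$ be the maximum, over actions, of the total variation distance between the laws of (next state, cost) under $z$ and $z'$.

Two laws at total variation distance $y$ have Hellinger affinity at most $1-y^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $z'$ has likelihood at least that of $z$ with probability at most $\exp(-n\bar\nu(e_{z'}^2)/4)$. By a union bound, with probability at least $1-\eta$ the function $e=e_{\hat z}$ satisfies

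$$\bar\nu(e^2)\le4\ln(|\mathcal Z|/\eta)/n .$$

By (3), the choice of $n$, and $H\ge2$, every policy then satisfies

$$\nu^\pi(e)\le\xi:=\Big(\frac{\kappa^2\epsilon}{8H^3}\Big)^2.\tag{10}$$

Let $v(s)=\max_{\pi'}\rho_s^{\pi'}(e)\le H$, computed in environment $z$. By (1) at $\lambda=0$, all indices lie in $[-H/\kappa,H/\kappa]$.

For a price in this range, value functions have span at most $H(1+H/\kappa)$. Applied to the optimal value in $\hat z$, the two Bellman operators thus differ by at most $2H^2e/\kappa$. Subtracting the Bellman equations and iterating gives

$$|Q^{*,z}_\lambda(s,a)-Q^{*,\hat z}_\lambda(s,a)|\le2H^2v(s)/\kappa .$$

Take $\lambda=\phi^*(s,z)$ and apply (1) in environment $\hat z$. This gives

$$|\phi^*(s,\hat z)-\phi^*(s,z)|\le4H^2v(s)/\kappa^2.$$

To average $v$, apply (10) to the policy that follows $\pi$ until time $t$ and then maximizes the accumulated $e$. We get $\mathbb E^\pi v(s_t)\le H\min\{\xi,\gamma^t\}$. Hence

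$$\nu^\pi(v)\le\sum_t\sqrt{\xi\gamma^t}\le2H\sqrt\xi .$$

The mean index error is at most $8H^3\sqrt\xi/\kappa^2=\epsilon$. ∎

*Proof of Corollary 4.3.* For $\lambda$ strictly between $\phi(s)$ and $\phi^*(s)$, the policy $\pi^\phi_\lambda$ takes the wrong action at $s$. By (1),

$$V^\phi_\lambda(s)-V^*_\lambda(s)\ge\kappa|\lambda-\phi^*(s)|.$$

Integration gives $\xi\ge\frac\kappa2\bar\nu\big((\phi-\phi^*)^2\big)$. Markov's inequality and Theorem 4.1 prove the first statement.

For the second, let $\pi^*$ be optimal at price $\lambda$. The performance difference identity (Kakade & Langford, 2002) and (3) give

$$V^\phi_\lambda(\mu)-V^*_\lambda(\mu)=\sum_s\rho^{\pi^*}_\mu(s)\big(V^\phi_\lambda(s)-Q^\phi_\lambda(s,\pi^*(s))\big)\le(1+M)H^3\,\bar\nu(r_\lambda)^{1/\alpha}.$$

Integrate over $\lambda$ and use Jensen's inequality. ∎

## D PROOF OF THEOREM 5.1

We construct an arm that must track a random path. The path is visible in the state, but it fluctuates at every time scale.

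### D.1 A path that cannot be tracked blindly

Let $R=196$ and $n=R^k$. Take independent variables $Y_{j,b}$, uniform on $\{0,\dots,R-1\}$, and define

$$\Xi_i=\sum_{j<k}R^{j+1}Y_{j,\lfloor i/R^j\rfloor}\qquad(0\le i<n).$$

Call an integer sequence $Z$ *slow* if $|Z_{i+1}-Z_i|\le1$ for all $i$.

**Lemma D.1.** *For every fixed integer sequence $y$,*

$$\mathbb E\max_{Z\text{ slow}}\#\{i<n:Z_i=y_i-\Xi_i\}\le\sqrt3\,n^{3/4}.$$

*Proof.* For $o\in\mathbb Z$, let $f(o)$ be the maximum restricted to $Z_0\in[oR^k,(o+1)R^k)$. This function has finite support. Define the sublinear operator

$$(\mathcal Mf)(o)=\max\{|f(o')|:(o-1)R\le o'<(o+2)R\}.$$

In the $\ell^2$ norm, $\|\mathcal Mf\|^2\le3\|f\|^2$. We prove by induction on $k$ that

$$\mathbb E\|\mathcal Mf\|^2\le3(14R)^k .$$

This suffices because $14R=R^{3/2}$. For $k=0$, $f$ is the indicator of a point.

For the step from $k$ to $k+1$, split the indices into $R$ blocks of length $R^k$. Let $g_b$ be the function $\mathcal Mf$ for block $b$, with its top-level shift $R^{k+1}Y_{k,b}$ removed. A slow sequence moves by less than $R^{k+1}$ in total, so

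$$f(o)\le\sum_bg_b(o+Y_{k,b}).$$

Condition on the functions $g_b$, and put $S=\sum_b\|g_b\|^2$. Write the right side as its mean $\bar f$ plus a centered part $\tilde f$. Independence gives $\mathbb E\|\tilde f\|^2\le S$.

The function $\bar f$ is an average of $R$ consecutive translates of $g=\sum_bg_b$. By Jensen's inequality,

$$(\mathcal M\bar f)(o)^2\le\frac1R\sum_{(o-1)R\le o'<(o+3)R}g(o')^2 .$$

Thus $\|\mathcal M\bar f\|^2\le4\|g\|^2/R\le4S$. Altogether, $\mathbb E\|\mathcal Mf\|^2\le2(4S)+2(3S)=14S$. Taking the expectation of $S$ completes the induction. ∎

### D.2 The arm

Let $k\ge1$ and $\Xi_{-1}=0$. Define

$$D_i=\sum_{j<k:\ R^j\mid i}R^{j+2},\qquad H=2\sum_{i<n}D_i=2kR^2n .$$

Then $|\Xi_i-\Xi_{i-1}|\le D_i$.

The arm has $r$ stages, an absorbing target after stage $r$, and an absorbing failure state. On entering a stage, it draws a fresh path $\Xi$ and sets an integer position $x$ to zero. The state records the stage, the path, the step number, and $x$. The initial distribution is that of entry into stage 1. Only finitely many states are reachable.

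A stage consists of legs $i=0,\dots,n-1$, where leg $i$ has $2D_i$ steps. Each step adds the action to $x$. The last step of leg $i$ is a *checkpoint*, at which the following also occur, in order.

1. Subtract $D_i+\Xi_i-\Xi_{i-1}$ from $x$.
2. If $x=0$, advance to the next stage with probability $1/H$.
3. If the arm has not advanced, replace $x$ by $x-\operatorname{sign}(x)$.

Completing all legs without advancing leads to the failure state.

**The margin is at least $1/H$.** Fix a deterministic stationary policy, extended arbitrarily to all integer positions. Fix also a stage, a path, and a step. Let $\psi(y)$ be the expected active time from the next state when $x+a=y$. We show by backward induction on the step that

$$\psi(y+1)-\psi(y)\ge-1.\tag{11}$$

This gives $w^\pi\ge1-\gamma$ at that step. At the absorbing states, $w^\pi=1$.

At the last step, the two next-state laws differ by at most $1/H$ in total variation. Since $0\le T^\pi\le H$, (11) holds there.

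Suppose (11) holds at some step. At that step, the active action has the larger active-time value, so

$$T^\pi(x+1)\ge\gamma\psi(x+1)\ge T^\pi(x)-1 .$$

This proves (11) for the preceding step whenever that step maps adjacent positions to adjacent positions. The only exception is a checkpoint at which one of the two shifted positions is zero. In that case both positions move to zero, except with probability $1/H$, and (11) again follows from $0\le T^\pi\le H$.

**Feedback succeeds.** Activate exactly $D_i+\Xi_i-\Xi_{i-1}$ times in leg $i$. Then $x=0$ at every checkpoint. The probability of advancing from a stage before termination is at least

$$\gamma^H\big(1-(1-1/H)^n\big)\ge\frac n{8H}=\frac1{16kR^2}.$$

Since $k\le\log_2H$, the first statement holds with $c=1/(16R^2)$.

**Fixed sequences fail.** Fix an action sequence and condition on the time of entry into a stage. The subsequent actions are fixed, while $\Xi$ is fresh. Let $y_i$ be the number of activations in the stage through leg $i$, minus $\sum_{i'\le i}D_{i'}$.

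Until the arm advances, the position tested at checkpoint $i$ is $y_i-\Xi_i-Z_i$. Here $Z_i$ is the sum of the earlier signs, so $Z$ is slow. By Lemma D.1, the probability of advancing is at most

$$\sqrt3\,n^{3/4}/H\le H^{-1/4}.$$

Multiplying over the $r$ stages proves the second statement. ∎

## E PROOF OF PROPOSITION 5.3

We use the tree construction of Kearns et al. (2002) and verify that it is indexable. The states are binary words of length at most $H$, starting from the empty word. Each action is appended to the word, and words of length $H$ are absorbing. In environment $z\in\{0,1\}^H$, the cost is zero at the leaf $z$ and one elsewhere.

At every state other than a proper prefix of $z$, we have $\Delta_\lambda=\lambda$. Let $b_i(\lambda)$ be the optimal saving at the prefix of length $i$, relative to a state off the path to $z$. Then $b_H=H$ and

$$b_i=\begin{cases}(\gamma b_{i+1}-\lambda^+)^+,&z_{i+1}=1,\\(\gamma b_{i+1}-\lambda^-)^+,&z_{i+1}=0.\end{cases}$$

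Each $b_i$ is nonnegative, nondecreasing for $\lambda\le0$, and nonincreasing for $\lambda\ge0$.

At the prefix of length $i$, we have $\Delta_\lambda=\lambda-\gamma b_{i+1}$ if $z_{i+1}=1$, and $\Delta_\lambda=\lambda+\gamma b_{i+1}$ otherwise. In both cases $\Delta_\lambda$ changes sign exactly once, so the arm is indexable.

For $|\lambda|<1/4$,

$$\gamma b_1\ge\gamma^HH-(H-1)|\lambda|>|\lambda|.$$

Hence the index of the initial state is at least $1/4$ if $z_1=1$, and at most $-1/4$ if $z_1=0$.

Draw $z$ uniformly. Couple the learner with its run on the tree in which all costs are one. The two runs agree unless the leaf $z$ is queried, which has probability at most $1/4$. The output of the second run is independent of $z$. The learner therefore gets the sign of the index right with probability at most $3/4$. ∎
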